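\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\vocab}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Incremental Skip-gram with a Guarantee for Every Set of Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental training of the skip-gram model with negative sampling (SGNS) is meant to replace re-training when a little text, often containing new words, is added to a large corpus. Existing guarantees concern the average loss, which such words hardly affect. We give a randomized single-pass algorithm with a guarantee for every word and every set of words. Consider any corpus fixed in advance and its batch objective with weight decay $\lambda>0$. With high probability, every output vector has batch gradient at most $\eps$ per training example that involves it. Moreover, no set of vectors can be re-trained on the whole corpus so as to gain more than $\eps$ per such example. A norm-dependent version holds without weight decay. The algorithm chooses the embedding dimension. Its memory, and its time to produce embeddings, are linear in the vocabulary size $|\vocab|$ up to a large polynomial in $1/\eps$, $1/\lambda$ and the logarithm of the corpus size. For fixed small $\lambda$ and small $\eps$, we also show that the least state that must be kept for this guarantee is $|\vocab|\min\{|\vocab|,\eps^{-2}\}$ bits up to logarithmic factors, and that deterministic algorithms need $\Omega(|\vocab|^2)$ bits.
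\end{abstract}

\section{Introduction}

Word embeddings are usually trained on a fixed corpus, but real corpora keep growing. To avoid re-training after every addition, \citet{Kaji17} introduced a single-pass version of the skip-gram model with negative sampling (SGNS) \citep{Mikolov13}. They had two uses in mind: absorbing a small amount of text that contains new words, and following a source, such as news, that changes over time. Their analysis addresses the average batch loss, at an exact minimizer of the incremental objective, for text from a stationary source.

Neither use is covered by a guarantee of this kind, and removing stationarity would not be enough. If the new words make up a small share of the corpus, giving all of them the zero vector hardly changes the average loss. The same is true of any rare word or small technical field. A user needs to know whether going back to the full corpus would improve the vectors of \emph{these} words.

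This paper gives a single-pass algorithm after which going back is of little use for \emph{any} set of words. Take any corpus that does not depend on the algorithm's random choices, and let the batch objective include weight decay. With high probability, re-training any set of the output vectors on the full corpus gains at most $\eps$ per training example involving that set. The set may be one word, the words that appeared last week, or the whole vocabulary. In the last case the statement is global near-optimality. The algorithm selects a dimension logarithmic in the vocabulary size. For fixed accuracy and weight decay, its memory is nearly linear in the vocabulary size, and the cost of an update depends only polylogarithmically on the size of the old corpus. Section~\ref{sec:main} has the formal statement and a version without weight decay.

The usual argument for sampling, uniform convergence, is not available here. A few sampled contexts of a word cannot represent its loss under all embeddings, because the other vectors can be fitted to those very samples. Fresh samples at every step avoid the problem, but near-linear memory then pays for only polylogarithmically many steps. Meanwhile, repairing one word can upset another, and so on along a long chain. Our main technical result is a descent method that satisfies all words at once in polylogarithmically many parallel steps, however unequal their frequencies.

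Three further results complete the picture. Any prescribed dimension can be handled if running time is unrestricted. For fixed small weight decay, we determine the necessary memory up to logarithmic factors. In the same setting, deterministic algorithms need memory quadratic in the vocabulary size. The results are theoretical, and the polylogarithmic factors of the fast algorithm are far too large for direct use.

\section{SGNS Overview}\label{sec:sgns}

A corpus is a sequence of sentences over $\vocab$, each with at least two words. A symmetric window inside each sentence produces $n$ target--context pairs in total. Every word that occurs has a target \emph{node} and a context node. Let $V$ be the set of nodes and $N=|V|\le2|\vocab|$. An embedding $x$ is a matrix with one row $x_v$ for each node. Embeddings of different dimensions are compared by padding with zeros.

Let $a_{uv}$ count the pairs with target $u$ and context $v$, and let $a_v$ count the pairs that contain the node $v$. The noise distribution is $q(v)\propto f(v)^\alpha$, where $f$ is the word frequency in the \emph{whole} corpus. With $k$ negative samples, $(u,v)$ is expected to be a negative example $b_{uv}=ka_uq(v)$ times. The integer $k\ge1$ and $\alpha\in(0,1]$ are constants throughout. Writing $\ell(z)=\log(1+e^z)$, the unnormalized batch objective is
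\[
\Loss(x)=\sum_{u\text{ target}}\ \sum_{v\text{ context}}a_{uv}\,\ell(-x_u\cdot x_v)+b_{uv}\,\ell(x_u\cdot x_v).
\]

Extend $a$ and $b$ to symmetric matrices on $V$, with zeros between nodes of the same kind. The \emph{mass} $m_v=\sum_u(a_{uv}+b_{uv})\ge1$ is the expected number of examples that involve $v$ in one batch epoch. Put $m(S)=\sum_{v\in S}m_v$, so that $m(V)=2(1+k)n$. Put also $M=\operatorname{diag}(m_v)$ and $\|x\|_M^2=\sum_vm_v\|x_v\|^2$. Applying weight decay $\lambda\in(0,1]$ to a vector whenever it is updated gives the objective
\[
\Loss_\lambda(x)=\Loss(x)+\tfrac\lambda2\|x\|_M^2 .
\]

\begin{definition}
An embedding $x$ is \emph{$\eps$-settled} if
\begin{itemize}
\item[(S1)] $\|\nabla_{x_v}\Loss_\lambda(x)\|\le\eps\,m_v$ for every node $v$, and
\item[(S2)] $\Loss_\lambda(x)-\Loss_\lambda(y)\le\eps\,m(S)$ for every $S\subseteq V$ and every embedding $y$, of any dimension, that agrees with $x$ outside $S$.
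\end{itemize}
\end{definition}

A guarantee on the average loss is the single case $S=V$ of (S2). Since $\Loss_\lambda$ is $\lambda m_v$-strongly convex in $x_v$, (S1) places every vector within $\eps/\lambda$ of the one obtained by refitting it exactly on the whole corpus with the others fixed.

Let $\sigma=\ell'$ be the sigmoid function. Define the symmetric matrices
\[
G_{uv}(x)=-a_{uv}\sigma(-x_u\cdot x_v)+b_{uv}\sigma(x_u\cdot x_v),\qquad \Lambda(x)=G(x)+\lambda M .
\]
The normalized gradient is $g_v(x)=\nabla_{x_v}\Loss_\lambda(x)/m_v=(\Lambda(x)x)_v/m_v$. From $\sum_u|G_{uv}|\le m_v$ we get
\begin{equation}\label{eq:norm}
-2M\preceq\Lambda(x)\preceq2M .
\end{equation}
We write $R=2/\sqrt\lambda\ge2$, and call $x$ \emph{bounded} if all $\|x_v\|\le R$. In that case all $\|g_v\|\le2R$. The symbol $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, $\Lambda_T$ is the principal submatrix on $T$, and $C$ is a sufficiently large absolute constant. We take $\eps,\delta\in(0,1/2]$. The notation $\Ot(\cdot)$ hides a polynomial in $1/\eps$, $1/\lambda$ and $\log(n/\delta)$.

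\section{Incremental SGNS with Partner Tables}\label{sec:alg}

We describe the algorithm (Section~\ref{sec:algorithm}), its two subroutines (Section~\ref{sec:impl}) and its cost (Section~\ref{sec:cost}).

\subsection{Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:pass} reads the corpus once. Besides counts, it keeps for each node a \emph{partner table} of $Q$ slots. By the usual induction for reservoir sampling \citep{Vitter85}, all slots are independent, and a slot of $v$ holds $u$ with probability $a_{uv}/a_v$. \citet{Kaji17} use one such table for the negative samples. Here there is one per node, and it holds positive examples.

\begin{algorithm}[t]
\caption{The pass}\label{alg:pass}
\begin{algorithmic}[1]
\FOR{each sentence}
\STATE update the word frequencies $f$
\FOR{each pair in the sentence, and each of its two nodes $v$, with partner $u$}
\STATE $a_v\leftarrow a_v+1$
\STATE overwrite each slot of $v$ by $u$, independently with probability $1/a_v$
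\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whenever embeddings are wanted, Algorithm~\ref{alg:dec} computes them from this state, which it leaves unchanged. Its parameters are
\[
\zeta=\frac{\eps}{3R^2},\qquad J=\lceil\log_2m(V)\rceil+2,\qquad\eta=\frac{\zeta}{30RJ^2},\qquad h=\frac{\eta}{R^2},
\]
\[
\rho_j=2^{-j}m(V),\qquad\tau_j=28RJ\eta j,\qquad\gamma_j=14\eta j\qquad(0\le j\le J).
\]
A \emph{gradient step} moves the nodes whose gradient exceeds $\tau_j$. A \emph{coordinate step} appends one coordinate along a direction of curvature below roughly $-\gamma_j$. Phase $j$ ends when the nodes that still call for either step have mass at most $2\rho_j$. The thresholds \emph{rise} with $j$. This is what will keep the later phases short.

\begin{algorithm}[t]
\caption{The decoder}\label{alg:dec}
\begin{algorithmic}[1]
\STATE $x\leftarrow0$
\FOR{$j=1,\dots,J$}
\LOOP
\STATE compute estimates $\hat g$ and $\hat\Lambda$ at $x$ from unused slots
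\STATE $B\leftarrow\{v:\|\hat g_v\|>\tau_j\}$
\IF{$m(B)>\rho_j$}
\STATE $x_v\leftarrow x_v-h\,\hat g_v/\|\hat g_v\|$ for all $v\in B$
\ELSIF{$\textsc{Filter}(\hat\Lambda,V\setminus B,\rho_j,\gamma_j)$ returns a vector $z$}
\STATE append $z$ to $x$ as a new column
\ELSE
\STATE end phase $j$
\ENDIF
\ENDLOOP
\ENDFOR
\RETURN a random projection of $x$ (Lemma~\ref{lem:cert})
\end{algorithmic}
\end{algorithm}

\subsection{Efficient implementation}\label{sec:impl}

Let $L=\lceil C\log(N/(\eta\delta))\rceil$, $D=\lceil CR^2L/\eta^2\rceil$, $p=\lceil4L/\eta\rceil$ and $K=\lceil3pL/\eta^2\rceil$.

\subsubsection{Estimates from the tables}\label{sec:est}

Each execution of line 4 of the decoder is assigned $D$ new slots of every node $v$, and draws $D$ independent examples at $v$. With probability $a_v/m_v$, the $i$-th example is positive. Its partner $u_i$ is then read from the $i$-th slot, and $s_i=-\sigma(-x_v\cdot x_{u_i})$. Otherwise it is negative. Then $u_i$ is drawn with probability proportional to $b_{u_iv}$, which requires only the counts, and $s_i=\sigma(x_v\cdot x_{u_i})$. Thus $\E[s_i\mathbf 1\{u_i=u\}]=G_{uv}/m_v$.

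Fix a total order $\prec$ on $V$ by increasing mass. With $u_i$ and $s_i$ referring to the draws at $v$, the estimates are
\[
\hat g_v=\lambda x_v+\frac1D\sum_{i}s_ix_{u_i},\qquad
\hat\Lambda=\lambda M+\sum_v\frac{m_v}{D}\sum_{i:\,v\prec u_i}s_i\,(e_ve_{u_i}^\top+e_{u_i}e_v^\top).
\]
Both are unbiased, and $\hat\Lambda$ has $O(ND)$ nonzero entries.

\subsubsection{The filter}

An eigenvector of negative curvature may be concentrated on a few light nodes, and a bounded step along it then gains too little. Algorithm~\ref{alg:filter} discards such nodes until the negative curvature has either disappeared or spread out. Vectors on $T$ are extended by zeros, and $y_H$ is the restriction of $y$ to $H$.

\begin{algorithm}[t]
\caption{$\textsc{Filter}(\hat\Lambda,T,\rho,\gamma)$}\label{alg:filter}
\begin{algorithmic}[1]
\STATE $A\leftarrow-M^{-1/2}\hat\Lambda M^{-1/2}$, \quad $P\leftarrow(3I+A)/(3+\gamma)$
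\LOOP
\STATE draw $L$ standard Gaussian vectors $\omega\in\mathbb R^T$, and let $y$ be the longest of the vectors $(P_T)^p\omega$
\STATE \textbf{if} $\|y\|^2\le NL/\eta^2$ \textbf{then return} the set $T$
\STATE $H\leftarrow\{v\in T:y_v^2>Km_v\|y\|^2/\rho\}$
\STATE \textbf{if} $\|y_H\|\le\eta\|y\|$ \textbf{then return} the vector $z=\sqrt{\eta\rho/K}\;M^{-1/2}(y-y_H)/\|y\|$
\STATE $T\leftarrow T\setminus H$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}\label{sec:cost}

Section~\ref{sec:analysis} shows that, with high probability, the decoder executes line 4 only $\Ot(1)$ times and each call of the filter makes at most $K+1$ iterations. We abort if either bound is exceeded. Hence $Q=\Ot(1)$ suffices, and $Q$ can be fixed in advance from any upper bound on $n$. The working dimension is at most the number of steps. The state and the decoder therefore use $\Ot(|\vocab|)$ words of memory, and decoding takes $\Ot(|\vocab|)$ time. As usual, real arithmetic and random draws have unit cost.

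By skipping geometrically between overwritten slots, line 5 of the pass takes expected time $O(1+Q/a_v)$. The terms $Q/a_v$ sum to $O(NQ\log n)$ over the whole corpus. Adding $n'$ pairs and producing new embeddings thus takes expected time $O(n')+\Ot(|\vocab|)$.

\section{Theoretical Analysis}\label{sec:analysis}

We first reduce the exponentially many conditions in (S2) to a certificate (Section~\ref{sec:diff}). We then state the accuracy of the subroutines (Section~\ref{sec:sub}) and bound the length of a phase (Section~\ref{sec:phase}), which gives the main result (Section~\ref{sec:main}). Prescribed dimensions are treated last (Section~\ref{sec:fixed}).

\subsection{Objective difference}\label{sec:diff}

\begin{lemma}\label{lem:basic}
(a) If $\|x_v\|\ge R/2$, then $x_v\cdot g_v\ge1/2$ and $\|g_v\|\ge1/R$.

(b) For all $x$ and $y=x+\Delta$,
\[
\Loss_\lambda(y)-\Loss_\lambda(x)=\sum_vm_v\,g_v(x)\cdot\Delta_v+\tfrac12\langle\Delta,\Lambda(x)\Delta\rangle+r,
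\]
where $0\le r\le\frac18\sum_{\{u,v\}}(a_{uv}+b_{uv})(y_u\cdot y_v-x_u\cdot x_v)^2$.
\end{lemma}

\begin{proof}
(a) Since $z\sigma(z)\ge-1/2$ for all $z$, we have $x_v\cdot g_v\ge\lambda\|x_v\|^2-1/2$. If $\|x_v\|\ge R/2$, then $\lambda\|x_v\|^2\ge1$, and so $x_v\cdot g_v\ge\lambda\|x_v\|^2/2$. Both claims follow.

(b) The first two terms equal $\frac12\langle\Lambda(x),yy^\top-xx^\top\rangle$, which is the linearization of $\Loss_\lambda$ as a function of the Gram matrix. The bounds on $r$ follow from $0\le\ell''\le1/4$.
\end{proof}

\begin{definition}
An embedding $x$ is \emph{$\zeta$-certified} if $\|g_v(x)\|\le\zeta$ for all $v$, and $\langle\Delta,\Lambda(x)\Delta\rangle\ge-\zeta\,m(S)$ for every $S$ and every $\Delta$, of any dimension, that vanishes outside $S$ and has rows of norm at most $1$.
\end{definition}

The second condition holds in particular when $\Lambda(x)\succeq-\zeta M$.

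\begin{lemma}\label{lem:cert}
Let $x$ be $\zeta$-certified, where $\zeta=\eps/(3R^2)$. With probability at least $1-\delta/2$, a Gaussian projection $x'$ of $x$ to dimension $O(\lambda^{-5}\eps^{-2}\log(N/\delta))$ is bounded and $\eps$-settled.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a), all $\|x_v\|\le R/2$. With the stated probability, a scaled Gaussian matrix $\Pi$ with $O(\beta^{-2}\log(N/\delta))$ rows preserves the inner products among $2N$ given vectors up to $\beta$ times the product of their norms \citep{JL84}. Apply this to the vectors $x_v$ and $g_v$ with $\beta=16\zeta/R^3$, and set $x'_v=\Pi x_v$. Norms at most double, and each $x_u\cdot x_v$ changes by at most $4\zeta/R$. Hence $\sum_u|G_{uv}(x')-G_{uv}(x)|\le\zeta m_v/R$. This gives $\|g_v(x')-\Pi g_v(x)\|\le\zeta$, and it changes the quadratic form in the certificate by at most $\zeta m(S)$. So $x'$ is $3\zeta$-certified, and again all $\|x'_v\|\le R/2$.

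Fix $S$ and a dimension, and let $y$ minimize $\Loss_\lambda$ among the embeddings that agree with $x'$ outside $S$. It exists because $\lambda>0$. For $v\in S$ we have $g_v(y)=0$, so $\|y_v\|\le R/2$ and $\|y_v-x'_v\|\le R$. Lemma~\ref{lem:basic}(b) gives
\[
\Loss_\lambda(x')-\Loss_\lambda(y)\le3\zeta\,(R+R^2/2)\,m(S)\le\eps\,m(S).\qedhere
\]
\end{proof}

\subsection{Accuracy of the subroutines}\label{sec:sub}

The next two lemmas are proved in Appendix~\ref{app:sub}.

\begin{lemma}\label{lem:est}
Let $x$ be bounded and independent of the draws. Except with probability $4Ne^{-L}$, we have $\|\hat g_v-g_v\|\le\eta$ for all $v$, and $-\eta M\preceq\hat\Lambda-\Lambda\preceq\eta M$.
\end{lemma}

\begin{lemma}\label{lem:filter}
Let $-3M\preceq\hat\Lambda\preceq3M$ and $7\eta\le\gamma\le1$. Except with probability $(K+1)(4NLe^{-L/2}+(11/12)^L)$, the call $\textsc{Filter}(\hat\Lambda,T_0,\rho,\gamma)$ returns within $K+1$ iterations either
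\begin{itemize}
\item[(a)] a set $T\subseteq T_0$ with $m(T_0\setminus T)\le\rho$ and $\hat\Lambda_T\succeq-(\gamma+\eta)M_T$, or
\item[(b)] a vector $z$ supported on $T_0$ with all $z_v^2\le\eta$, with $\|z\|_M^2\ge\eta\rho/(2K)$, and with $z^\top\hat\Lambda z\le-(\gamma-7\eta)\|z\|_M^2$.
\end{itemize}
\end{lemma}

\subsection{Length of a phase}\label{sec:phase}

In this subsection we assume that the conclusions of Lemmas~\ref{lem:est} and~\ref{lem:filter} have held in all calls so far. The rest of the argument is deterministic. Note that $\tau_J+\eta\le\zeta$ and $\gamma_J+2\eta\le\zeta$.

\begin{lemma}\label{lem:step}
All iterates are bounded. In phase $j$, a gradient step lowers $\Loss_\lambda$ by at least $(\tau_j-2\eta)\,h\,m(B)$, and a coordinate step lowers it by at least $\frac12(\gamma_j-9\eta)\|z\|_M^2$.
\end{lemma}

\begin{proof}
Let $x$ be bounded. A step moves each vector by at most $1\le R/2$, so only nodes with $\|x_v\|\ge R/2$ need attention. By Lemma~\ref{lem:basic}(a), such a node has $\|g_v\|\ge1/R>\tau_j+\eta$. It lies in $B$ and is unchanged by a coordinate step. It also has $x_v\cdot\hat g_v\ge1/4$ and $\|\hat g_v\|\le3R$. A gradient step therefore changes $\|x_v\|^2$ by at most $h^2-h/(6R)\le0$.

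For the decrease we use Lemma~\ref{lem:basic}(b). In a gradient step the linear term is at most $-(\tau_j-\eta)h\,m(B)$. By \eqref{eq:norm}, the quadratic term is at most $\|\Delta\|_M^2$. Each inner product changes by at most $R(\|\Delta_u\|+\|\Delta_v\|)$, so $r\le\frac14R^2\|\Delta\|_M^2$. These two terms total at most $R^2h^2m(B)=\eta h\,m(B)$.

In a coordinate step the linear term vanishes, and the quadratic term is at most $-\frac12(\gamma_j-8\eta)\|z\|_M^2$. Since $z_u^2z_v^2\le\eta(z_u^2+z_v^2)/2$, we have $r\le\eta\|z\|_M^2/16$.
\end{proof}

Call $x$ \emph{$j$-good} if there is a set $E$ with $m(E)\le2\rho_j$ such that
\[
\|g_v(x)\|\le\tau_j+\eta\quad(v\notin E),\qquad\Lambda(x)_{V\setminus E}\succeq-(\gamma_j+2\eta)M_{V\setminus E}.
\]
Every $x$ is $0$-good, with $E=V$. Phase $j$ ends at a $j$-good point: take $E=V\setminus T$, where $T$ is the set returned by the filter.

The guaranteed decrease in a step of phase $j$ is only proportional to $\rho_j$, which may be far smaller than the remaining distance to the optimal value. The next lemma is the heart of the analysis. It shows that the phase is short nevertheless. The reason is that each step gains more per unit of movement than the previous certificate allows, and only the exceptional set $E$ can pay for the excess.

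\begin{lemma}\label{lem:phase}
Every phase makes at most $48R^2\eta^{-3}\max\{R^2,2K\}$ steps.
\end{lemma}

\begin{proof}
Let phase $j$ start at $x$. This point is $(j-1)$-good, with a set $E$ of mass at most $4\rho_j$. Let $y=x+\Delta$ be a later iterate of the phase. Let $U_1$ be the sum of $h\,m(B)$ over the gradient steps between $x$ and $y$, and let $U_2$ be the sum of $\|z\|_M^2$ over the coordinate steps. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:low}
\Loss_\lambda(x)-\Loss_\lambda(y)\ge(\tau_j-2\eta)U_1+\tfrac12(\gamma_j-9\eta)U_2 .
\end{equation}

We bound the same difference from above by expanding at $x$. At all times $\|\Delta_v\|\le2R$. A gradient step that moves $v$ thus raises $\|\Delta_v\|^2$ by at most $4Rh$, while a coordinate step raises it by exactly $z_v^2$. Therefore
\begin{equation}\label{eq:move}
\|\Delta\|_M^2\le4RU_1+U_2 .
\end{equation}
The vector $g_v(x)$ lies in the coordinates that existed at $x$, and only gradient steps change those coordinates. Hence
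\begin{equation}\label{eq:lin}
-\sum_vm_v\,g_v(x)\cdot\Delta_v\le(\tau_{j-1}+\eta)U_1+4R^2m(E).
\end{equation}
Write $\Delta=\Delta'+\Delta''$, where $\Delta''$ consists of the rows in $E$, so that $\|\Delta''\|_M^2\le4R^2m(E)$. With $\Lambda=\Lambda(x)$, goodness and \eqref{eq:norm} give
\begin{align}
-\langle\Delta,\Lambda\Delta\rangle
&=-\langle\Delta',\Lambda\Delta'\rangle-\langle\Delta'',\Lambda(\Delta+\Delta')\rangle\nonumber\\
&\le(\gamma_{j-1}+2\eta)\|\Delta\|_M^2+4\|\Delta''\|_M\|\Delta\|_M\nonumber\\
&\le(\gamma_{j-1}+3\eta)\|\Delta\|_M^2+16R^2m(E)/\eta .\label{eq:quad}
\end{align}
Insert \eqref{eq:move}--\eqref{eq:quad} into Lemma~\ref{lem:basic}(b). The remainder $r$ is nonnegative however far $y$ is from $x$, so
\begin{equation}\label{eq:up}
\Loss_\lambda(x)-\Loss_\lambda(y)\le\bigl(\tau_{j-1}+\eta+2R(\gamma_{j-1}+3\eta)\bigr)U_1+\tfrac12(\gamma_{j-1}+3\eta)U_2+\frac{48R^2\rho_j}{\eta}.
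\end{equation}

The coefficient of $U_1$ in \eqref{eq:low} exceeds that in \eqref{eq:up} by at least $22R\eta-3\eta\ge\eta$. For $U_2$ the excess is exactly $\eta$. Hence $U_1+U_2\le48R^2\rho_j/\eta^2$. Each gradient step adds at least $\eta\rho_j/R^2$ to this sum, and each coordinate step adds at least $\eta\rho_j/(2K)$.
\end{proof}

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\lambda\in(0,1]$. Let the corpus be any corpus of at most $n$ pairs that is independent of the algorithm's random choices. With probability at least $1-\delta$, Algorithms~\ref{alg:pass} and~\ref{alg:dec} return a bounded $\eps$-settled embedding of dimension $O(\lambda^{-5}\eps^{-2}\log(|\vocab|/\delta))$. They use one pass and $\Ot(|\vocab|)$ words of memory. The pass takes expected time $O(n)+\Ot(|\vocab|)$, and decoding takes time $\Ot(|\vocab|)$.
\end{theorem}

\begin{proof}
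Suppose that no call has failed so far. Then $x$ is bounded by Lemma~\ref{lem:step}, and it is independent of the unused slots. So Lemma~\ref{lem:est} applies to the next estimate. Together with \eqref{eq:norm}, its conclusion gives the hypothesis of Lemma~\ref{lem:filter}.

By Lemma~\ref{lem:phase}, and since $R,J\le1/\eta$, the number of calls up to termination or the first failure is at most a fixed polynomial in $L/\eta$. By the choice of $L$ and a union bound, no call fails with probability at least $1-\delta/2$.

The last iterate is then $J$-good. Its exceptional set has mass at most $2\rho_J<1$, and so it is empty. Thus the iterate is $\zeta$-certified, and Lemma~\ref{lem:cert} applies. The resource bounds were derived in Section~\ref{sec:cost}.
\end{proof}

Replacing $\delta$ by $\delta/n$ makes the guarantee hold after all updates simultaneously. The theorem also yields a statement about the original SGNS objective, with no constraint on norms.

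\begin{corollary}\label{cor:plain}
Run the algorithm with $\lambda=\eps^2/16$ and accuracy $\eps/2$, on a corpus as in Theorem~\ref{thm:main}. With probability at least $1-\delta$, the output satisfies $\|\nabla_{x_v}\Loss(x)\|\le\eps m_v$ for every $v$, and
\[
\Loss(x)-\Loss(y)\le\eps\sum_{v\in S}m_v\,(1+\|y_v\|^2)
\]
for every $S$ and every $y$ that agrees with $x$ outside $S$.
\end{corollary}

\begin{proof}
Weight decay contributes at most $\lambda R=\eps/2$ to $\|g_v\|$. Removing it raises $\Loss_\lambda(x)-\Loss_\lambda(y)$ by at most $\frac\lambda2\sum_{v\in S}m_v\|y_v\|^2$.
\end{proof}

\subsection{Prescribed dimension}\label{sec:fixed}

The freedom to choose the dimension is used only for speed. The tables contain enough information for any dimension, provided that re-training is held to the same one.

\begin{theorem}\label{thm:fixed}
In the setting of Theorem~\ref{thm:main}, let $d\ge1$. From tables with $Q=\Ot(d)$ slots, an exponential-time decoder returns a $d$-dimensional embedding that, with probability at least $1-\delta$, satisfies (S1), and satisfies (S2) for all $d$-dimensional $y$.
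\end{theorem}

\begin{proof}[Sketch of proof]
Repeatedly minimize a freshly sampled objective plus a charge on the mass of the nodes that move. If the charge rises slightly in each round, the moved mass halves. Appendix~\ref{app:fixed} has the complete proof.
\end{proof}

\section{Optimal Memory}\label{sec:memory}

Theorem~\ref{thm:main} pays a large power of $1/\eps$ for its fresh samples. This section determines how much must be kept between updates when the cost of decoding is ignored. Here $\lambda$ is fixed, and the corpus is again independent of the algorithm's random choices.

\begin{theorem}\label{thm:opt}
For every fixed $\lambda\in(0,1]$, there is a single-pass algorithm whose state has $O(|\vocab|\,\eps^{-2}\log^2(n/\delta))$ bits and which returns an $\eps$-settled embedding with probability at least $1-\delta$. Its decoder solves a convex program over $N\times N$ matrices, whose scratch space is not counted.
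\end{theorem}

\begin{proof}[Sketch of proof]
A single sample is fitted, with one log-determinant regularizer for each frequency scale. The regularizers limit how far the neighbors of a node can adapt to the examples sampled at that node. Appendix~\ref{app:opt} has the complete proof.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $\lambda_0>0$, depending only on $k$, such that the following holds for every fixed $\lambda\in(0,\lambda_0]$, all sufficiently small $\eps$ and all sufficiently large $|\vocab|$. Suppose that a single-pass algorithm returns an $\eps$-settled embedding, of any dimension, with probability at least $2/3$ on every corpus of $(|\vocab|/\eps)^{O(1)}$ pairs. Then its state has $\Omega(|\vocab|\min\{|\vocab|,\eps^{-2}\})$ bits. If the algorithm is deterministic, its state has $\Omega(|\vocab|^2)$ bits.
\end{theorem}

\begin{proof}[Sketch of proof]
The new text splits the old contexts into two topics. A settled embedding then reveals, for every old word, the share of its contexts in each topic up to $O(\eps)$. The split is unknown while the old text is read. Appendix~\ref{app:lower} has the complete proof.
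\end{proof}

Storing all pair counts takes $O(|\vocab|^2\log n)$ bits. Together with Theorem~\ref{thm:opt}, this shows that both lower bounds are tight up to logarithmic factors.

\section{Related Work}

The closest work is that of \citet{Kaji17}. \citet{May17} gave another streaming version of SGNS, and \citet{Peng19} compared incremental and batch objectives on evolving networks. For norm-bounded embeddings, a guarantee on the average loss of an arbitrary stream follows from a uniform sample and the generalization bounds of \citet{Srebro05}. \citet{Liang20} and \citet{Jiang21} studied streaming low-rank approximation of transformed count matrices, and \citet{Liu26} studied the space needed to output an approximate maximum cut. All of these guarantees concern one global objective value. \citet{Chen22} proved memory bounds for continual PAC learning with a guarantee for each task in a given list. We know of no earlier single-pass guarantee for all sets of words, each measured against its own mass.

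Several of our tools have known ancestors. The certificate, and the idea of adding a coordinate when it fails, come from low-rank semidefinite programming \citep{Burer05,Journee10,Haeffele17}. Sampling a pair according to its lighter node is familiar from graph sparsification \citep{Spielman11}. The filter adapts a potential argument from robust statistics \citep{Diakonikolas22}. Regularization by $\log\det(I+\Gamma)$ follows \citet{Christiano14}, and the lower bound ends with a reconstruction argument in the style of \citet{Dinur03}.

Raising an improvement threshold from phase to phase, in order to stop cascades, was used by \citet{Balliu25} to find locally optimal labelings in a distributed network. Their algorithm sees the graph exactly, allows unlimited local computation, and takes a number of rounds polynomial in the degree. Lemma~\ref{lem:phase} instead charges movement to the mass of an exceptional set. This allows arbitrary degrees, sampled gradients and near-linear time.

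\section{Conclusion and Future Work}

We showed that one pass and nearly linear memory suffice to learn SGNS embeddings that no set of words can appreciably improve by re-training. The result holds with high probability for every fixed corpus, either with weight decay or with a norm-dependent error. For fixed small weight decay, we determined the necessary memory up to logarithmic factors and showed that randomness is essential.

The guarantee bounds the benefit of re-training. It does not say that each vector is close to the corresponding vector of a particular batch optimum. It also assumes a table for every word that has occurred. Natural next steps are to reach the memory of Theorem~\ref{thm:opt} with the speed of Theorem~\ref{thm:main}, and to make the cost of a very small update independent of the vocabulary size.

\begin{thebibliography}{99}\small
\bibitem[Balliu et~al.(2025)]{Balliu25} A.~Balliu, T.~Boudier, F.~d'Amore, F.~Kuhn, D.~Olivetti, G.~Schmid, and J.~Suomela. 2025. Distributed algorithms for potential problems. arXiv:2507.12038.
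\bibitem[Burer and Monteiro(2005)]{Burer05} S.~Burer and R.~Monteiro. 2005. Local minima and convergence in low-rank semidefinite programming. \emph{Mathematical Programming} 103.
\bibitem[Chen et~al.(2022)]{Chen22} X.~Chen, C.~Papadimitriou, and B.~Peng. 2022. Memory bounds for continual learning. arXiv:2204.10830.
\bibitem[Christiano(2014)]{Christiano14} P.~Christiano. 2014. Online local learning via semidefinite programming. arXiv:1403.5287.
\bibitem[Diakonikolas et~al.(2022)]{Diakonikolas22} I.~Diakonikolas, D.~Kane, A.~Pensia, and T.~Pittas. 2022. Streaming algorithms for high-dimensional robust statistics. In \emph{Proceedings of ICML}.
\bibitem[Dinur and Nissim(2003)]{Dinur03} I.~Dinur and K.~Nissim. 2003. Revealing information while preserving privacy. In \emph{Proceedings of PODS}.
\bibitem[Haeffele and Vidal(2017)]{Haeffele17} B.~Haeffele and R.~Vidal. 2017. Structured low-rank matrix factorization: Global optimality, algorithms, and applications. arXiv:1708.07850.
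\bibitem[Jiang et~al.(2021)]{Jiang21} Y.~Jiang, Y.~Li, Y.~Sun, J.~Wang, and D.~Woodruff. 2021. Single pass entrywise-transformed low rank approximation. arXiv:2107.07889.
\bibitem[Johnson and Lindenstrauss(1984)]{JL84} W.~Johnson and J.~Lindenstrauss. 1984. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics} 26.
\bibitem[Journ\'ee et~al.(2010)]{Journee10} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre. 2010. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM Journal on Optimization} 20.
\bibitem[Kaji and Kobayashi(2017)]{Kaji17} N.~Kaji and H.~Kobayashi. 2017. Incremental skip-gram model with negative sampling. arXiv:1704.03956.
\bibitem[Klein and Rio(2005)]{Klein05} T.~Klein and E.~Rio. 2005. Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability} 33.
\bibitem[Liang et~al.(2020)]{Liang20} Y.~Liang, Z.~Song, M.~Wang, L.~Yang, and X.~Yang. 2020. Sketching transformed matrices with applications to natural language processing. arXiv:2002.09812.
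\bibitem[Liu et~al.(2026)]{Liu26} Y.~P. Liu, H.-A. Nguyen, N.~Singer, and D.~Woodruff. 2026. Streaming complexity separations for dense and sparse graphs. arXiv:2605.09814.
\bibitem[Maurer(2016)]{Maurer16} A.~Maurer. 2016. A vector-contraction inequality for Rademacher complexities. In \emph{Proceedings of ALT}.
\bibitem[May et~al.(2017)]{May17} C.~May, K.~Duh, B.~Van Durme, and A.~Lall. 2017. Streaming word embeddings with the space-saving algorithm. arXiv:1704.07463.
\bibitem[Mikolov et~al.(2013)]{Mikolov13} T.~Mikolov, I.~Sutskever, K.~Chen, G.~Corrado, and J.~Dean. 2013. Distributed representations of words and phrases and their compositionality. In \emph{Advances in NIPS}.
\bibitem[Peng et~al.(2019)]{Peng19} H.~Peng, J.~Li, H.~Yan, Q.~Gong, S.~Wang, L.~Liu, L.~Wang, and X.~Ren. 2019. Dynamic network embedding via incremental skip-gram with negative sampling. arXiv:1906.03586.
\bibitem[Pinelis(1994)]{Pinelis94} I.~Pinelis. 1994. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22.
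\bibitem[Spielman and Teng(2011)]{Spielman11} D.~Spielman and S.-H. Teng. 2011. Spectral sparsification of graphs. \emph{SIAM Journal on Computing} 40.
\bibitem[Srebro and Shraibman(2005)]{Srebro05} N.~Srebro and A.~Shraibman. 2005. Rank, trace-norm and max-norm. In \emph{Proceedings of COLT}.
\bibitem[Tropp(2012)]{Tropp12} J.~Tropp. 2012. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
\bibitem[Vitter(1985)]{Vitter85} J.~Vitter. 1985. Random sampling with a reservoir. \emph{ACM Transactions on Mathematical Software} 11.
\end{thebibliography}

\appendix

\section{Complete Proofs for the Subroutines}\label{app:sub}

\subsection{Proof of Lemma~\ref{lem:est}}

The mean of $D$ independent vectors of norm at most $R$ is more than $\eta$ from its expectation with probability at most $2\exp(-D\eta^2/(8R^2))$, in any dimension \citep{Pinelis94}. This handles each $\hat g_v$.

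A draw at $v$ with partner $u\succ v$ contributes $Y=\frac{s}{D}\sqrt{m_v/m_u}\,(e_ve_u^\top+e_ue_v^\top)$ to $M^{-1/2}\hat\Lambda M^{-1/2}$. Other draws contribute zero. The contributions are independent and have norm at most $1/D$. Moreover,
\[
\sum\E Y^2\preceq\frac1D\sum_{v\prec u}\frac{a_{uv}+b_{uv}}{m_u}\,(e_ve_v^\top+e_ue_u^\top)\preceq\frac ID,
\]
because $m_u$ is the larger of the two masses. The matrix Bernstein inequality \citep{Tropp12} concerns a sum of independent centered symmetric matrices of norm at most $\beta$ whose variance has norm at most $\nu$. It bounds the probability that the sum has norm above $\eta$ by $2N\exp(-\eta^2/(2\nu+2\beta\eta/3))$. Apply it with $\beta=2/D$ and $\nu=1/D$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}

We have $\|A\|\le3$ and $0\preceq P\preceq2I$. Let $\Phi(T)=\tr\bigl((P_T)^{2p}\bigr)$. A single draw $y=(P_T)^p\omega$ has $\E\|y\|^2=\Phi(T)$ and $\E\|y\|^4\le3\Phi(T)^2$. By the Paley--Zygmund inequality, $\|y\|^2\ge\Phi(T)/2$ with probability at least $1/12$. Combining this with Gaussian tail bounds, outside the stated failure probability the chosen draw in each of the first $K+1$ iterations satisfies
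\[
\|y\|^2\ge\Phi(T)/2,\qquad\omega_v^2\le L,\qquad y_v^2\le L\bigl((P_T)^{2p}\bigr)_{vv}\qquad(v\in T).
\]

\paragraph{Removals.} Jensen's inequality gives $(e^\top P_Te)^{2p}\le e^\top(P_T)^{2p}e$ for unit vectors $e$. Sum this over an orthonormal eigenbasis of $P_{T\setminus H}$. When line 7 is reached, we obtain
\[
\Phi(T\setminus H)\le\Phi(T)-\sum_{v\in H}\bigl((P_T)^{2p}\bigr)_{vv}\le\Phi(T)-\frac{\|y_H\|^2}{L}\le\Bigl(1-\frac{\eta^2}{2L}\Bigr)\Phi(T).
\]
Initially $\Phi\le4^pN$, and before each removal $\Phi\ge\|y\|^2/L>N$. So there are at most $1+2pL\eta^{-2}\log4\le K$ removals. By the definition of $H$, each removes mass at most $\rho/K$.

\paragraph{Return of a set.} Here $\Phi(T)\le2NL/\eta^2\le e^L$, so $\|P_T\|\le e^{\eta/8}\le1+\eta/4$. Hence $A_T\preceq(\gamma+\eta)I$, which gives (a).

\paragraph{Return of a vector.} The component of $y$ in the eigenspaces of $P_T$ with eigenvalue at most $1$ has squared norm at most $\|\omega\|^2\le NL<\eta^2\|y\|^2$. On the other eigenspaces $A_T$ exceeds $\gamma$. Thus $y^\top Ay\ge(\gamma-4\eta^2)\|y\|^2\ge(\gamma-\eta)\|y\|^2$. Replacing $y$ by $y'=y-y_H$ changes the left side by at most $6\eta\|y\|^2$. So $y'^\top Ay'\ge(\gamma-7\eta)\|y'\|^2$, and also $\|y'\|^2\ge\|y\|^2/2$. Finally, $v\notin H$ implies $z_v^2\le\eta$. This gives (b). \qed

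\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Put $\eps'=\eps^2/(2R^2)$ and $\theta=\eps'/(14J)$. Let $\Sigma$ be an $\eps'/(4R)$-net inside the ball of radius $R$ in $\mathbb R^d$, with $\log|\Sigma|=\Ot(d)$. On $\Sigma^V$ use the metric $\operatorname{dist}(x,y)=m(\{v:x_v\ne y_v\})$.

Draw $D'$ examples at every node as in Section~\ref{sec:est}. Give an example drawn at $v$ the weight $m_v/D'$ if its partner satisfies $u\succ v$, and weight zero otherwise. The weighted sum of their losses, plus the exact weight decay, is an unbiased estimate $\hat\Loss$ of $\Loss_\lambda$. Let $\xi=\hat\Loss-\Loss_\lambda$. We claim that for $D'=\Ot(d)$ and any fixed $x\in\Sigma^V$, with probability at least $1-\delta/J$,
\begin{equation}\label{eq:centre}
|\xi(y)-\xi(x)|\le\theta\operatorname{dist}(x,y)\quad\text{for all }y\in\Sigma^V .
\end{equation}

Give an example level $s\ge0$ if its lighter node has mass in $[2^s,2^{s+1})$. The part $\xi_s$ of $\xi$ due to level $s$ depends only on the rows in $V_s=\{v:m_v\ge2^s\}$. Let $S$ be the set on which $x$ and $y$ differ, and let $S_s=S\cap V_s$. Let $w_s$ be the total weight in $\Loss$ of the terms of level $s$ that touch $S$.

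Every loss lies in $[0,2R^2]$. So $\xi_s(y)-\xi_s(x)$ is a sum of independent centered variables of size $O(R^22^s/D')$ and total variance $O(R^4w_s2^s/D')$. Bernstein's inequality gives
\[
\Pr\Bigl[|\xi_s(y)-\xi_s(x)|>\tfrac\theta3\,(w_s+2^s|S_s|)\Bigr]\le2\exp\Bigl(-\frac{\theta^2D'|S_s|}{CR^4}\Bigr).
\]
At most $(N|\Sigma|)^i$ restrictions of $y$ to $V_s$ have $|S_s|=i$, and the difference vanishes when $i=0$. A union bound therefore covers all $y$ and all levels. Summing over $s$, with $\sum_sw_s\le m(S)$ and $\sum_s2^s|S_s|\le2m(S)$, proves \eqref{eq:centre}.

Start from any $x^0\in\Sigma^V$. For $t=1,\dots,J$, take a fresh estimate $\hat\Loss_t$ and let $x^t$ minimize $\hat\Loss_t(y)+6\theta t\operatorname{dist}(x^{t-1},y)$ over $\Sigma^V$. Put $d_t=\operatorname{dist}(x^{t-1},x^t)$. With probability at least $1-\delta$, \eqref{eq:centre} holds in every round $t$ with $x=x^{t-1}$. Minimality and the triangle inequality then give
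\begin{equation}\label{eq:prox}
\Loss_\lambda(x^t)-\Loss_\lambda(y)\le(6t+1)\,\theta\operatorname{dist}(x^t,y)+2\theta d_t\qquad(y\in\Sigma^V).
\end{equation}
Comparing $x^{t+1}$ with $x^t$ in the next round gives $\Loss_\lambda(x^t)-\Loss_\lambda(x^{t+1})\ge(6t+5)\theta d_{t+1}$. With \eqref{eq:prox} this yields $d_{t+1}\le d_t/2$. Hence $d_J<1$, which forces $d_J=0$. By \eqref{eq:prox}, $x^J$ satisfies (S2) on $\Sigma^V$ with accuracy $\eps'/2$.

The best $d$-dimensional replacement on a set $S$ is bounded, by Lemma~\ref{lem:basic}(a). Rounding it to $\Sigma$ costs at most $\eps'm(S)/2$, since $\|g_v\|\le2R$ on bounded embeddings. So (S2) holds in dimension $d$ with accuracy $\eps'$. Finally, $\Loss_\lambda$ is $R^2m_v$-smooth in $x_v$. Moving $v$ alone by $-g_v/R^2$ thus gains at least $m_v\|g_v\|^2/(2R^2)$. This is at most $\eps'm_v$, which gives (S1). \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

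In this appendix $\theta=\zeta/11$, $L=C\log(n/\delta)$, and $D$ is the least power of two above $CR^8L/\theta^2$. We write $\phi(z)=\ell(-z)$ and $V_s=\{v:a_v\ge2^s\}$ for $s\ge0$.

\subsection{The algorithm}

The \emph{level} of the $i$-th pair is the largest $s$ such that both of its nodes are in $V_s$. On arrival, the pair receives an independent rank $r_i$ with $\Pr[r_i\ge j]=2^{-j}$. It is stored as long as $2^{r_i}D\ge2^s$ for its current level $s$. Levels only grow, so in the end it is stored with probability $\pi_i=\min\{1,D2^{-s}\}$, independently of the other pairs.

For a pair $(u,v)$ we have $2^{-s}\le2/a_u+2/a_v$. So the expected number of stored pairs is at most $2DN$ at every time. By a Chernoff bound, the number never exceeds $4DN$, except with probability $\delta/4$, in which case we abort. Ranks can be capped at $\lceil\log_2n\rceil$. Together with the counts, this is the claimed memory.

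Let $\xi_i=\mathbf 1\{i\text{ is stored}\}/\pi_i-1$. At level $s$ we have $\E\xi_i=0$, and both $|\xi_i|$ and $\E\xi_i^2$ are at most $2^s/D$. For a symmetric matrix $\Gamma$ on $V$, let $\Gamma(i)$ be its entry at the $i$-th pair. The decoder minimizes the strictly convex function
\[
\Psi(\Gamma)=\sum_i(1+\xi_i)\,\phi(\Gamma(i))+\sum_{\{u,v\}}b_{uv}\,\ell(\Gamma_{uv})+\frac\lambda2\sum_vm_v\Gamma_{vv}-\theta\sum_s2^s\log\det(I+\Gamma_{V_s})
\]
over $\Gamma\succeq0$ with all $\Gamma_{vv}\le R^2$. Write the minimizer as $\Gamma=xx^\top$. We show that $x$ is $\zeta$-certified except with probability $\delta/4$. Lemma~\ref{lem:cert} then finishes the proof. Below, $\Lambda=\Lambda(x)$, and $\hat\Lambda$ is the same matrix with the $i$-th positive pair weighted by $1+\xi_i$.

\subsection{A concentration bound}

Let $\mathcal I$ be a set of $a$ pairs of level $s$. Let $\mathcal Z\subseteq[-R^2,R^2]^{\mathcal I}$ be a fixed set containing $0$. Suppose that $\E\sup_{z\in\mathcal Z}|\sum_i\epsilon_ic_iz_i|\le\kappa\|c\|$ for all $c$, where the $\epsilon_i$ are independent random signs. Then, with probability at least $1-e^{-r}$,
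\begin{equation}\label{eq:conc}
\sup_{z,z'\in\mathcal Z}\Bigl|\sum_{i\in\mathcal I}\xi_i\,\phi'(z_i)\,z_i'\Bigr|\le CR^2\Bigl((\kappa+\sqrt r)\sqrt{a2^s/D}+r2^s/D\Bigr).
\end{equation}

To see this, symmetrize and condition on $\xi$. The contraction inequality of \citet{Maurer16} states that if $|\psi_i(t)-\psi_i(t')|\le\|\varphi_i(t)-\varphi_i(t')\|$ for all $i,t,t'$, then $\E\sup_t\sum_i\epsilon_i\psi_i(t)\le\sqrt2\,\E\sup_t\sum_{i,l}\epsilon_{il}\varphi_i(t)_l$. The map $(z,z')\mapsto\phi'(z)z'$ is $R^2$-Lipschitz on $[-R^2,R^2]^2$. So the supremum $Z$ in \eqref{eq:conc} has
\[
\E Z\le CR^2\kappa\,\E\|(\xi_i)_{i\in\mathcal I}\|\le CR^2\kappa\sqrt{a2^s/D}.
\]
Talagrand's inequality \citep{Klein05} gives $Z\le2\E Z+C\sqrt{\nu r}+C\beta r$ with probability at least $1-e^{-r}$, where $\nu$ bounds the variance of each sum and $\beta$ bounds the summands. Taking $\nu=R^4a2^s/D$ and $\beta=R^22^s/D$ proves \eqref{eq:conc}.

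\subsection{The gradient of one node}

Fix $s$ and $v\in V_s$. Let $\mathcal I$ consist of the $a$ pairs of level $s$ that contain $v$, with partners $u_i\in V_s$. Let $\Psi^\circ$ be $\Psi$ with $\xi_i$ set to zero for $i\in\mathcal I$, and let $\Gamma^\circ$ be its minimizer. Condition on the other $\xi_i$, which fixes $\Gamma^\circ$. Put $A=I+\Gamma_{V_s}$ and $A^\circ=I+\Gamma^\circ_{V_s}$. For $t\ge1$ define
\[
\mathcal Z_t=\bigl\{(z_{u_i})_{i\in\mathcal I}:\ z\in[-R^2,R^2]^{V_s},\ zz^\top\preceq tR^2A^\circ\bigr\}.
\]
The supremum of $|\sum_i\epsilon_ic_iz_{u_i}|$ over this set is at most $\sqrt tR\,\|(A^\circ)^{1/2}\sum_i\epsilon_ic_ie_{u_i}\|$. Since $A^\circ_{uu}\le1+R^2$, we may take $\kappa=2\sqrt tR^2$.

Let $Z(t)$ be the supremum in \eqref{eq:conc} for $\mathcal Z_t$. Apply \eqref{eq:conc} with $t=4^j$ and $r=L+j\le L\sqrt t$ for all $j\ge0$. Except with probability $2e^{-L}$,
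\begin{equation}\label{eq:Zt}
Z(t)\le\theta\sqrt{t\,2^s(a+2^s)}\qquad\text{for all real }t\ge1 .
\end{equation}

Now let $t\ge1$ be the least number with $A\preceq tA^\circ$. Then $\mathcal Z_t$ contains $(x_{u_i}\cdot y)_i$ for every $y$ of norm at most $R$, and in particular $(\Gamma(i))_i$. It also contains $(\Gamma^\circ(i))_i$. Adding the first-order optimality conditions for $\Gamma$ and $\Gamma^\circ$ gives
\[
\langle\nabla\Psi^\circ(\Gamma)-\nabla\Psi^\circ(\Gamma^\circ),\Gamma-\Gamma^\circ\rangle\le\sum_{i\in\mathcal I}\xi_i\,\phi'(\Gamma(i))\bigl(\Gamma^\circ(i)-\Gamma(i)\bigr)\le2Z(t).
\]
Every term of $\Psi^\circ$ is convex, so it contributes a nonnegative amount on the left. The regularizer of level $s$ contributes $\theta2^s\sum_\mu(\mu+1/\mu-2)\ge\theta2^s(t-2)$, where $\mu$ runs over the eigenvalues of $(A^\circ)^{-1}A$. With \eqref{eq:Zt} this gives $t-2\le2\sqrt{t(1+a2^{-s})}$. Hence $t\le9(1+a2^{-s})$, and
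\[
\Bigl\|\sum_{i\in\mathcal I}\xi_i\,\phi'(\Gamma(i))\,x_{u_i}\Bigr\|\le Z(t)\le3\theta(a+2^s).
\]
Take a union bound over $v$ and $s$, and sum over the levels with $2^s\le a_v$. We obtain
\begin{equation}\label{eq:row}
\|((\hat\Lambda-\Lambda)x)_v\|\le9\theta m_v\qquad\text{for all }v .
\end{equation}

\subsection{The certificate}

For nonempty $S'\subseteq V_s$, let $\mathcal I$ consist of the $a$ pairs of level $s$ with both nodes in $S'$. Let $\mathcal Z$ consist of their inner products under all bounded embeddings. Grothendieck's inequality bounds a bilinear form in unit vectors by an absolute constant times its maximum over signs. There are $2^{|S'|}$ sign vectors, so we may take $\kappa=CR^2\sqrt{|S'|}$. With $r=L|S'|$, the right side of \eqref{eq:conc} is at most $\theta(a+2^s|S'|)$, and a union bound covers all $s$ and $S'$. Taking $S'=S\cap V_s$ and summing over $s$ gives
\begin{equation}\label{eq:set}
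|\langle\Delta,(\hat\Lambda-\Lambda)\Delta\rangle|\le6\theta\,m(S)
\end{equation}
whenever $\Delta$ vanishes outside $S$ and has rows of norm at most $1$.

The program is strictly feasible, so the Karush--Kuhn--Tucker conditions hold:
\[
\hat\Lambda+\operatorname{diag}(\mu_v)=2\theta\sum_s2^s(I+\Gamma_{V_s})^{-1}+W,\qquad W\succeq0,\quad Wx=0 .
\]
Here the inverses are padded with zeros, $\mu_v\ge0$, and $\mu_v=0$ unless $\|x_v\|=R$. For any matrix $X$, the operator norm of $(I+XX^\top)^{-1}X$ is at most $1/2$. Hence $\|(\hat\Lambda x)_v+\mu_vx_v\|\le2\theta m_v$, and \eqref{eq:row} gives
\[
\|m_vg_v+\mu_vx_v\|\le11\theta m_v=\zeta m_v .
\]
If $\|x_v\|=R$, taking the inner product with $x_v$ and using Lemma~\ref{lem:basic}(a) gives $1/2\le\zeta R$, which is false. So all $\mu_v$ vanish. Then $\|g_v\|\le\zeta$ and $\hat\Lambda\succeq0$, and \eqref{eq:set} completes the certificate. \qed

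\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants in $O(\cdot)$ may depend on $k$ and $\lambda$.

\subsection{The corpus}

Let $\nu=\lfloor|\vocab|/2\rfloor$ and $r\le|\vocab|/(4k)$. There are $\nu$ \emph{probe} words $w_i$ and $2kr$ \emph{anchor} words. The anchors include $c_j^+$ and $c_j^-$ for $j=1,\dots,r$.

The old text encodes $z\in\{\pm1\}^{\nu\times r}$. It consists of the two-word sentences ``$w_i\ c_j^{z_{ij}}$''.

The new text encodes $s\in\{\pm1\}^r$. Group 1 is $\{c_j^{s_j}\}_j$, group 2 is $\{c_j^{-s_j}\}_j$, and the other anchors form $2k-2$ fixed groups of size $r$. For every ordered pair $(c,c')$ within a group, including $c=c'$, the new text has $H=\lceil(|\vocab|/\eps)^{1/\alpha}\rceil$ copies of ``$c\ c'$''.

By the choice of $H$, the old text is an $O(\eps)$ fraction of all pairs and of the occurrences of each anchor. Also, $q$ is within $O(\eps)$ of the uniform distribution on anchors in total variation, and $q(c)=(1+O(\eps))/(2kr)$ for each anchor $c$. Consequently, a random example at an anchor node has the following law, up to $O(\eps)$ in total variation. With probability $1/(1+k)$ it is positive, with a uniform partner in the same group. Otherwise it is negative, with a uniform anchor as partner.

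\subsection{What a settled embedding reveals}

Let $x$ be $\eps$-settled with $\eps<1/R$. It is bounded by Lemma~\ref{lem:basic}(a). With the targets held fixed, all context vectors of one group have gradient $O(\eps)$ for one and the same $\lambda$-strongly convex function. So the context vectors of group $l$ lie within $O(\eps)$ of their mean, which we call $\bar c_l$.

Next we show that $\bar c_1$ and $\bar c_2$ can be told apart. Up to $O(\eps)$, $\Loss(x)/n$ is the average over the anchor target vectors $t$ of
\begin{equation}\label{eq:bracket}
\psi(t\cdot\bar c_l)+\tfrac12\sum_{l'\ne l}\ell(t\cdot\bar c_{l'}),\qquad\psi(z)=\ell(-z)+\tfrac12\ell(z),
\end{equation}
where $l$ is the group of $t$. The strictly convex function $\psi$ has its minimum $\psi^*$ at $\log2>1/2$. So \eqref{eq:bracket} is always at least $\psi^*$. For $t$ in group 1, it is at least $\psi^*+\kappa_0$, with an absolute constant $\kappa_0>0$, unless
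\begin{equation}\label{eq:sep}
t\cdot\bar c_1\ge\tfrac12\quad\text{and}\quad t\cdot\bar c_2\le0 .
\end{equation}

For $\beta\ge1$, let $y$ give group $l$ the context vector $e_l$ and the target vector $(\log2)e_l-\beta\sum_{l'\ne l}e_{l'}$, and give the probes zero vectors. Then
\[
\Loss_\lambda(y)/n\le\psi^*+ke^{-\beta}+\lambda(1+k)(k\beta^2+1)+O(\eps).
\]
Choose $\beta$, and then $\lambda_0$, so that the two middle terms total at most $\kappa_0/(4k)$. For small $\eps$, (S2) with $S=V$ gives an average of \eqref{eq:bracket} below $\psi^*+\kappa_0/(2k)$. Group 1 holds a $1/(2k)$ fraction of the anchors, so some target vector $t^*$ satisfies \eqref{eq:sep}.

Now let $t$ be the target vector of $w_i$, and let $p_i(z,s)$ be the fraction of indices $j$ with $z_{ij}=s_j$. Condition (S1) at this node reads $\|b_0-p_i(z,s)\,b_1\|=O(\eps)$, where
\begin{align*}
b_0&=-\sigma(-t\cdot\bar c_2)\,\bar c_2+\tfrac12\sum_l\sigma(t\cdot\bar c_l)\,\bar c_l+(1+k)\lambda t,\\
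b_1&=\sigma(-t\cdot\bar c_1)\,\bar c_1-\sigma(-t\cdot\bar c_2)\,\bar c_2 .
\end{align*}
By \eqref{eq:sep}, $\|b_1\|\ge t^*\cdot b_1/R\ge\sigma(-R^2)/(2R)$. Both vectors are functions of $x$ and $s$. Hence $x$ and $s$ determine every $p_i(z,s)$ up to $C_1\eps$, for a constant $C_1=C_1(k,\lambda)$.

\subsection{Counting states}

Fix the algorithm's random choices. Suppose that $z$ and $z'$ lead to the same state after the old text, and that the algorithm succeeds on both with the same $s$. The outputs coincide, so for every $i$,
\begin{equation}\label{eq:close}
\Bigl|\sum_{j:\,z_{ij}\ne z'_{ij}}z_{ij}s_j\Bigr|=r\,|p_i(z,s)-p_i(z',s)|\le2C_1\eps r .
\end{equation}

\paragraph{Deterministic algorithms.} Take $r=\lfloor|\vocab|/(4k)\rfloor$ and $\eps<1/(8C_1)$. Choosing $s$ to be the $i$-th row of $z$ shows that $z$ and $z'$ differ in fewer than $r/4$ places in that row, for every $i$. A Hamming ball of radius $r/4$ has at most $2^{0.82r}$ points. So each state serves at most $2^{0.82\nu r}$ matrices, and the state needs $0.18\nu r=\Omega(|\vocab|^2)$ bits.

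\paragraph{Randomized algorithms.} Take $r=\lfloor\min\{|\vocab|/(4k),(40C_1\eps)^{-2}\}\rfloor$, which we may assume exceeds $400$. Fix the random choices so that the algorithm succeeds on at least $2/3$ of all $(z,s)$. Call $z$ \emph{good} if it succeeds with at least $3/5$ of all $s$. At least $1/6$ of all $z$ are good.

Two good matrices with the same state satisfy \eqref{eq:close} for at least $1/5$ of all $s$. A sum of $r'$ random signs takes any one value with probability at most $1/\sqrt{r'}$. If the two matrices differed in at least $r/4$ places in some row, \eqref{eq:close} would therefore hold with probability at most $(2C_1\eps r+1)/\sqrt{r/4}<1/5$. So each state again serves at most $2^{0.82\nu r}$ good matrices, and the state needs at least $0.18\nu r-3=\Omega(|\vocab|\min\{|\vocab|,\eps^{-2}\})$ bits. \qed

\end{document}
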